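# Clifford algebras on the faces of the elliptope: a sharp threshold for irreducible matrix factorizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix factorization of a correlation matrix $E$ writes it as the Gram matrix of $KX_1,\dots,KX_n$, where $K$ is positive definite and the $X_i$ are Hermitian involutions. Building on work of Tsirelson, Prakash and Varvitsiotis showed that an extreme correlation matrix of rank $r$ needs factors of size $2^{\lfloor r/2\rfloor}$. We determine how far extremality can be relaxed for irreducible factorizations. If $E$ has rank $r$ and lies on a face of dimension $k\le r$, every irreducible factorization has size at least $2^{\lfloor(\sqrt r-\sqrt k)^2/2\rfloor}$. This is exponential in $r$ when $k\le(1-\varepsilon)r$ for a fixed $\varepsilon>0$. Quaternionic examples with $k=(1-1/m)r$ match the exponent up to a factor $O(\log m)$, and some of them have size below $\sqrt{2r}$. For arbitrary factorizations the bound holds with $r$ replaced by the least $\rho$ such that $E$ is a mixture of correlation matrices of rank at most $\rho$, provided $k\le\rho$. We deduce corresponding bounds for the cpsd-rank and for the local dimension of quantum correlations.

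## 1 Introduction

A *correlation matrix* is a real positive semidefinite (psd) matrix with unit diagonal. The $n\times n$ correlation matrices form a convex set $\mathcal E_n$, the *elliptope*. A *matrix factorization* of $E\in\mathcal E_n$ of *size* $d$ consists of $d\times d$ Hermitian matrices $K,X_1,\dots,X_n$ with
$$K\succ0,\qquad X_i^2=I,\qquad E_{ij}=\operatorname{Re}\operatorname{Tr}(K^2X_iX_j)\quad\text{for all } i,j\in[n].\tag{1}$$
It is *irreducible* if the $X_i$ have no common invariant subspace other than $0$ and $\mathbb C^d$.

These factorizations were introduced in [PV], in three variants that are covered by (1) (see Section 2.1). Clifford algebras provide every correlation matrix of rank $r$ with an irreducible factorization of size $2^{\lfloor r/2\rfloor}$. At extreme points nothing smaller exists.

**Theorem 1.1** ([PV], after [Ts87]). *If $E$ is an extreme point of $\mathcal E_n$ of rank $r$, every matrix factorization of $E$ has size at least $2^{\lfloor r/2\rfloor}$.*

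Let $k(E)$ be the dimension of the smallest face of $\mathcal E_n$ containing $E$. Theorem 1.1 concerns $k(E)=0$. Its proof shows that all anticommutators $X_iX_j+X_jX_i$ are scalar, which is no longer forced once $k(E)\ge1$. We ask how large $k(E)$ can be before the exponential lower bound is lost. Set
$$\beta(r,k)=\left\lfloor \tfrac12\big(\sqrt r-\sqrt k\big)^2\right\rfloor\quad\text{if } k\le r,\qquad \beta(r,k)=0\quad\text{if } k>r.$$

**Theorem 1.2.** *Let $E\in\mathcal E_n$ have rank $r$ and let $k=k(E)$. Every irreducible matrix factorization of $E$ has size at least $2^{\beta(r,k)}$.*

**Theorem 1.3.** *For all integers $m\ge2$ and $N\ge1$ there is a correlation matrix $E$ with*
$$r=\operatorname{rank}(E)=Nm(2m+1),\qquad k=k(E)=\left(1-\tfrac1m\right)r,$$
*that has an irreducible matrix factorization of size $d=2^{\lfloor N/2\rfloor}(2m)^N$, with $K$ scalar. In particular,*
$$\log_2d\le 5\big(\sqrt r-\sqrt k\big)^2\log_2\frac r{r-k}.$$
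*Every matrix on the smallest face containing $E$ has rank at least $N(4m-1)$.*

The two theorems place the threshold at $k/r=1$. If $k\le(1-\varepsilon)r$, every irreducible factorization satisfies $\log_2d\ge\lfloor\varepsilon^2r/8\rfloor$. For $\varepsilon=1/m$ the examples satisfy $\log_2d=O(\varepsilon^2r\log(1/\varepsilon))$, so the power $\varepsilon^2$ is also correct. For $N=1$ they have $k<r$ and $d<\sqrt{2r}$, within a factor $\sqrt2$ of the trivial bound $d\ge\sqrt r$.

A reducible factorization expresses $E$ as a mixture of other correlation matrices, whose ranks may be smaller. We therefore let $\rho(E)$ be the least $\rho$ such that $E$ is a convex combination of correlation matrices of rank at most $\rho$. At an extreme point, $\rho(E)$ is the rank.

The *cpsd-rank* of a matrix is the least $d$ for which it is a Gram matrix of $d\times d$ Hermitian psd matrices. As in [PV], let $P_E$ be the $2n\times2n$ matrix with entries $(1+abE_{ij})/4$, indexed by $(i,a),(j,b)\in[n]\times\{\pm1\}$.

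**Theorem 1.4.** *Let $E\in\mathcal E_n$, $k=k(E)$ and $\rho=\rho(E)$. The least size $d$ of a matrix factorization of $E$ satisfies*
$$2^{\beta(\rho,k)}\le d\le(k+1)\,2^{\lfloor\rho/2\rfloor}.$$
*If $\rho\ge2$, the cpsd-rank of $P_E$ satisfies the same two bounds.*

Thus $\log_2d=(\frac12+o(1))\rho$ when $\rho\to\infty$ and $k=o(\rho)$. The matrices of Theorem 1.3 have $k\le m\rho/2$ and $\log_2d\le\rho(\log_2m)/m$. Hence no bound $2^{\Omega(\rho)}$ holds if $k/\rho$ is allowed to grow, however slowly.

**Main technical result.** Our lower bounds come from a statement about spaces of matrices. An irreducible space whose squares span a much smaller space must contain many elements that satisfy the Clifford relations on a common block.

**Theorem 1.5.** *Let $V$ be an irreducible real linear space of $d\times d$ Hermitian matrices, of dimension $r\ge1$. Suppose that $I$ and the matrices $x^2$, $x\in V$, span a real space of dimension at most $k+1$. Then there are $s\ge1$, matrices $x_1,\dots,x_s\in V$, and a nonzero subspace $H\subseteq\mathbb C^d$ invariant under them, such that*
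$$x_ax_b+x_bx_a=2\delta_{ab}I\ \text{ on } H\qquad\text{and}\qquad r\le k+s+\sqrt{2k(s-1)}.$$

To prove this, we take a generic $v\in V$ and consider the elements of $V$ that anticommute with it. On each eigenspace of $v^2$ they satisfy Clifford relations for some psd quadratic form. These forms can differ from one another along only a limited set of directions linked by $V$. Irreducibility forces many such directions to occur at every form. Averaging then produces a form of large rank.

**Related work from quantum information theory.** Let $\mathrm{Cor}(n,n')$ be the convex set of $n\times n'$ matrices $C=(\langle a_i,b_j\rangle)$, where the $a_i,b_j$ are real vectors of norm at most one. A *tensor product representation* of $C$ with *local dimension* $d$ has the form $C_{ij}=\operatorname{Tr}((M_i\otimes N_j)\omega)$. Here $M_i,N_j$ are $d\times d$ Hermitian contractions and $\omega$ is psd of trace one.

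Tsirelson's results [Ts87, Ts93] give $d\ge2^{\lfloor\operatorname{rank}(C)/2\rfloor}$ for extreme $C$. This was the source of the cpsd-rank bounds in [PSVW, GLL]. Defining $k(C)$ and $\rho(C)$ as above, with $\mathrm{Cor}(n,n')$ in place of $\mathcal E_n$, we obtain the following extension.

**Theorem 1.6.** *Every tensor product representation of $C\in\mathrm{Cor}(n,n')$ has local dimension at least $2^{\beta(\rho(C),k(C))}$.*

For example, suppose the optimal correlations of an XOR game form a set of dimension $k$ and all have rank at least $\rho\ge k$. Then optimal play needs local dimension at least $2^{\lfloor(\sqrt\rho-\sqrt k)^2/2\rfloor}$.

The closest earlier work is Slofstra's [Sl11]. He describes the optimal strategies of any XOR game as representations of a $C^*$-algebra. For games without zero rows or columns, he proves that this algebra is Clifford exactly when the optimal correlation is unique. He also gives games in which non-Clifford strategies use less entanglement than Clifford ones [Sl11, Propositions 2.8 and 2.9]. Theorem 1.6 limits such savings in terms of the dimension of the optimal face.

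Ostrev and Vidick [OV] relax extremality in a different direction, treating correlations close to particular extreme points. We are not aware of an earlier bound in terms of face dimension.

**Further related work and open problems.** The cpsd-rank is now known to be unbounded at a fixed matrix size [Sl19, DPP]. Those results concern a wider class of matrices, since the matrices $P_E$ of a given size have bounded cpsd-rank.

The operators $\phi_w$ of Section 2.2, and the idea that they satisfy Clifford relations, come from Landsberg's work on degenerate systems of quadrics [La, §6]. The averaging in Section 2.4 is modelled on the isoperimetric argument for two-query locally decodable codes [GKST].

Two gaps remain. Theorems 1.2 and 1.3 differ in the exponent by a factor of order $\log(r/(r-k))$. Also, we do not know whether $k(E)\le c\,\rho(E)$ forces size $2^{\Omega(\rho(E))}$ for a constant $c\ge1$.

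### 1.1 Preliminaries

**Linear algebra.** We write $\mathcal M_d$ for the complex $d\times d$ matrices and $\mathcal H_d$ for the Hermitian ones. We use the real inner product $\langle A,B\rangle=\operatorname{Re}\operatorname{Tr}(AB^*)$ and put $\{x,y\}=xy+yx$. Spans and dimensions of spaces of matrices are real unless stated otherwise.

Let $q$ be a psd quadratic form on a space $U$ and let $U'\subseteq U$ be a subspace. The *Schur complement* $u+U'\mapsto\min_{u'\in U'}q(u+u')$ is a psd form on $U/U'$ of rank $\operatorname{rank}(q)-\operatorname{rank}(q|_{U'})$. Indeed, if $q(u)=\|Au\|^2$, the minimum is the squared distance from $Au$ to $AU'$.

**Constant rank.** We use three standard facts.

- **(R1)** Finitely many continuous families of linear maps, parametrized by a nonempty open set, all have constant rank on some nonempty open subset.
- **(R2)** In a smooth family of constant rank, a kernel vector at one point extends to a smooth family of kernel vectors.
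- **(R3)** Suppose the differential of a smooth map $f$ has constant rank near $v$. If $u$ is close enough to $v$ and $f(u)=f(v)$, then the differentials at $u$ and $v$ have the same range. By the constant rank theorem, both ranges are the tangent space of the local image of $f$.

**Clifford algebras.** If $s$ Hermitian involutions on a nonzero space anticommute pairwise, that space has complex dimension at least $2^{\lfloor s/2\rfloor}$. The Brauer–Weyl matrices $\gamma_1,\dots,\gamma_s$ attain this size and generate the full matrix algebra. They are traceless for $s\ge2$. See [PV, §1.1].

**Convexity.** Let $E\in\mathcal E_n$ be the Gram matrix of vectors $u_1,\dots,u_n$ spanning $\mathbb R^r$. The smallest face containing $E$ is
$$F(E)=\big\{(u_i^{\mathsf T}Mu_j)_{i,j}\ :\ M\succeq0,\ \ u_i^{\mathsf T}Mu_i=1\text{ for all } i\big\},\tag{2}$$
see [LT]. The matrix given by $M$ has the same rank as $M$. By (2), $k(E)$ is the dimension of the space of quadratic forms vanishing at $u_1,\dots,u_n$.

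If $E'$ has positive weight in a convex decomposition of $E$, then $E'\in F(E)$ and $k(E')\le k(E)$. Note also that $\beta(r,k)$ is nondecreasing in $r$ and nonincreasing in $k$.

## 2 Correlation matrices, faces, and Clifford blocks

### 2.1 Matrix factorizations and spans of squares

In [PV, Theorem 1.2], $E$ is the Gram matrix of $KX_1,\dots,KX_p,Y_1K,\dots,Y_{n-p}K$. There the $X_i$ and $Y_j$ are Hermitian involutions, and the first $p$ vectors span the others. Hence $Y_jK=KX_{p+j}$ for a real linear combination $X_{p+j}$ of $X_1,\dots,X_p$. This matrix is Hermitian and similar to $Y_j$, so it is an involution, and (1) holds. The other two variants in [PV] have the form (1) directly, one of them after rescaling.

**Lemma 2.1.** *Given a matrix factorization of $E$, let $V=\operatorname{span}(X_1,\dots,X_n)$. Then $\dim V=\operatorname{rank}(E)$, and the span of $I$ and the squares of the elements of $V$ has dimension at most $k(E)+1$.*

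*Proof.* Take $u_i\in\mathbb R^r$ as in (2). For real $\lambda$,
$$\Big\|\sum_i\lambda_iu_i\Big\|^2=\lambda^{\mathsf T}E\lambda=\Big\|K\sum_i\lambda_iX_i\Big\|^2 .$$
Since $K$ is invertible, $u_i\mapsto X_i$ defines a linear bijection $X:\mathbb R^r\to V$.

The assignment $uu^{\mathsf T}\mapsto X(u)^2$ extends linearly to all symmetric $r\times r$ matrices. It maps the span of the $u_iu_i^{\mathsf T}$, which has codimension $k(E)$, onto $\mathbb RI$. ∎

### 2.2 The anticommutant of a generic element

Until the end of the proof of Theorem 1.5, let $V,r,k$ be as in its statement. Write $\mathcal T$ for the span of $I$ and the squares. It contains $\{x,y\}$ for all $x,y\in V$.

Let $\ell$ be the largest number of distinct eigenvalues of $u^2$ for $u\in V$. The set where this maximum is attained is open. No eigenvalue can split there, so the spectral projections $P_1(u),\dots,P_\ell(u)$ of $u^2$, ordered by eigenvalue, are smooth on this set. For $J\subseteq[\ell]$ put $P_J(u)=\sum_{j\in J}P_j(u)$.

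By (R1), there is a nonempty open subset on which each of the following has constant rank:

- **(a)** the matrix $u$;
- **(b)** for each $J$, the linear map $w\mapsto(\{u,w\},\,wP_J(u))$ on $V$;
- **(c)** for each $J$, the differential $z\mapsto\partial_zP_J(u)$ on $V$.

Fix $v\neq0$ in this subset. Write $P_j=P_j(v)$, $P_J=P_J(v)$ and $v^2=\sum_j\mu_jP_j$. Let $H_j$ be the range of $P_j$, and define
$$W=\{w\in V:\ \{v,w\}=0\}.$$
This is the kernel of a linear map from $V$ to $\mathcal T$, so
$$\dim W\ge r-k-1.\tag{3}$$

**Lemma 2.2.** *Every $w\in W$ preserves each $H_j$. There are psd quadratic forms $q_1,\dots,q_\ell$ on $W$ such that $w^2=\sum_jq_j(w)P_j$. If $\mu_j=0$, then $q_j=0$.*

*Proof.* As $w$ anticommutes with $v$, it commutes with $v^2$ and with each $P_j$. Moreover $(v+\tau w)^2=v^2+\tau^2w^2$.

If $w^2$ were not scalar on some $H_j$, this matrix would have more than $\ell$ distinct eigenvalues for small $\tau\ne0$. If $\mu_j=0$ and $q_j(w)>0$, then $v+\tau w$ would have larger rank than $v$, contrary to (a). ∎

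For $i\ne j$ we call the quadratic form
$$\Delta_{ij}=\frac{q_i-q_j}{\mu_i-\mu_j}$$
a *slope*. Different pairs may have the same slope. Sums over $\Delta$ run over the distinct slopes.

Write $\bar z=z-\sum_jP_jzP_j$ for the off-diagonal part of a matrix $z$. Put $\mathcal N=\{\bar z:z\in\mathcal H_d\}$ and $\bar V=\{\bar z:z\in V\}$. Then $\mathcal N=\bigoplus_\Delta\mathcal N_\Delta$, where $\mathcal N_\Delta$ consists of the Hermitian matrices supported on the blocks $(i,j)$ with $\Delta_{ij}=\Delta$.

For $x\in\mathbb Rv+W$ define $S_x(z)=xz+zx$ and $D_x(z)=xz-zx$. Both maps preserve each block $P_i\mathcal M_dP_j$. Direct expansion gives
$$S_xD_x(z)=D_xS_x(z)=x^2z-zx^2,\qquad S_wD_v=-S_vD_w\quad(w\in W).\tag{4}$$
On block $(i,j)$ we have $S_vD_v=\mu_i-\mu_j$. Hence $S_v$ and $D_v$ are invertible on the off-diagonal blocks, and we may define
$$\phi_w=S_v^{-1}S_w:\mathcal N\to\mathcal N\qquad(w\in W).$$
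This operator depends linearly on $w$. On block $(i,j)$, with $c=\mu_i-\mu_j\neq0$, (4) gives
$$(S_v^{-1}S_w)^2=c^{-2}D_vS_wD_vS_w=-c^{-2}D_vS_vD_wS_w=-c^{-1}\big(q_i(w)-q_j(w)\big).$$
In other words,
$$\phi_w^2=-\Delta(w)\quad\text{on }\mathcal N_\Delta.\tag{5}$$

**Lemma 2.3.** *Let $w\in W$ and $J\subseteq[\ell]$ satisfy $wP_J=0$. For every $z\in V$ there is $y\in V$ with*
$$\bar y=-\phi_w\bar z\qquad\text{and}\qquad yP_J=-w\,\partial_zP_J(v).$$

*Proof.* By (b) and (R2), there is a smooth curve $w(\tau)$ in $V$ with $w(0)=w$ such that
$$\{v+\tau z,\,w(\tau)\}=0,\qquad w(\tau)P_J(v+\tau z)=0 .$$
Let $y=w'(0)$ and differentiate at zero. The first identity gives $S_vy=-S_wz$, and we take off-diagonal parts. The second identity gives the second assertion. ∎

**Lemma 2.4.** *Put $\bar V_\Delta=\bar V\cap\mathcal N_\Delta$ and $k_\Delta=\dim\bar V_\Delta$. Then $\bar V=\bigoplus_\Delta\bar V_\Delta$, each summand is invariant under all $\phi_w$, and $\sum_\Delta k_\Delta\le k$.*

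*Proof.* By Lemma 2.3 with $J=\emptyset$, every $\phi_w$ preserves $\bar V$, and hence each $\bar V_\Delta$.

Choose $w\in W$ at which the finitely many slopes take distinct values. By (5), the projections onto the spaces $\mathcal N_\Delta$ are polynomials in $\phi_w^2$. They therefore preserve $\bar V$, which gives the decomposition.

Finally, $S_v$ maps $\bar V$ injectively into $\{\bar z:z\in\mathcal T\}$. This space has dimension at most $k$, because $I\in\mathcal T$ and $\bar I=0$. ∎

### 2.3 A consequence of irreducibility

Irreducibility clearly implies that any two blocks are joined by a chain of nonzero spaces $P_jVP_i$. The next lemma says much more: the support of any nonzero $w\in W$ can be reached from every block in one step.

**Lemma 2.5.** *Let $w\in W$ be nonzero and suppose $q_i(w)=0$. Then there is $j$ with $q_j(w)>0$ and $P_jVP_i\ne0$.*

*Proof.* Let $J=\{j:q_j(w)=0\}$ and write $\Pi(u)=P_J(u)$. Then $\Pi:=\Pi(v)$ is the orthogonal projection onto $\ker w$. Define
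$$Z=\{z\in V:\ z\Pi=\Pi z\},\qquad L=\{\xi\in\ker w:\ \partial_z\Pi(v)\,\xi=0\text{ for all } z\in V\}.$$
Differentiating $u\Pi(u)=\Pi(u)u$ gives, for $u$ near $v$ and $z\in V$,
$$z\Pi(u)+u\,\partial_z\Pi(u)=\partial_z\Pi(u)\,u+\Pi(u)z.\tag{6}$$

*Step 1: every $z\in V$ agrees on $L$ with an element of $Z$.*

Write $\bar z=\sum_\Delta\bar z_\Delta$ with $\bar z_\Delta\in\bar V_\Delta$. By (5), $\phi_w$ is invertible on $\bar V_\Delta$ when $\Delta(w)\ne0$. So there is $z'\in V$ with
$$-\phi_w\overline{z'}=\sum_{\Delta(w)\ne0}\bar z_\Delta .$$
Apply Lemma 2.3 to $z'$ to obtain $y\in V$. For $\xi\in L$ we have $y\xi=y\Pi\xi=-w\,\partial_{z'}\Pi(v)\xi=0$.

Block $(a,b)$ of $z-y$ vanishes whenever $q_a(w)\ne q_b(w)$. Thus $z-y$ commutes with $w^2$, and hence with $\Pi$. This proves Step 1. In particular,
$$(I-\Pi)z\xi=0\qquad\text{for all } z\in V,\ \xi\in L.\tag{7}$$

*Step 2: $L$ is invariant under $Z$.*

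Note that $v\in Z$, and let $u\in Z$ be close to $v$. The projection $\Pi(u)$ is a polynomial in $u$, so it commutes with $\Pi$. Commuting orthogonal projections at distance less than one are equal, so $\Pi(u)=\Pi$. By (c) and (R3),
$$\{\partial_z\Pi(u):z\in V\}=\{\partial_z\Pi(v):z\in V\}.\tag{8}$$

Let $\xi\in L$ and $z\in V$. By (8), $\partial_z\Pi(u)\xi=0$. Applying (6) to $\xi$ and using (7), we get
$$\partial_z\Pi(u)\,u\xi=(I-\Pi)z\xi=0 .$$
Also $u\xi\in\ker w$, since $u\in Z$. By (8) again, $u\xi\in L$. A neighbourhood of $v$ in $Z$ spans $Z$, so Step 2 follows.

*Step 3: conclusion.*

By Steps 1 and 2, $L$ is invariant under $V$. It lies in $\ker w\ne\mathbb C^d$, so irreducibility gives $L=0$.

Suppose that $P_jVP_i=0$ for all $j\notin J$. Let $z\in V$ and $G=\partial_z\Pi(v)$. For $j\notin J$, block $(j,i)$ of (6) at $u=v$ reads
$$D_v(P_jGP_i)=-P_jzP_i=0 ,$$
so $P_jGP_i=0$. Differentiating $\Pi(u)^2=\Pi(u)$ gives $\Pi G\Pi=0$, so $P_jGP_i=0$ for $j\in J$ as well.

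Thus $GP_i=0$ for every $z$. This means $H_i\subseteq L$, a contradiction. ∎

### 2.4 Proof of the main technical result

Let $t=\max_j\operatorname{rank}(q_j)$. Given a slope $\Delta$, partition $[\ell]$ into *$\Delta$-classes* according to the form $q_j-\mu_j\Delta$. Two distinct indices $j,j'$ are in the same class exactly when $\Delta_{jj'}=\Delta$. Let $p_\Delta$ be the fraction of indices whose $\Delta$-class has at least two elements.

**Lemma 2.6.** *For each $i\in[\ell]$ there are numbers $a_i(\Delta)\ge0$ such that:*

1. *$\sum_\Delta a_i(\Delta)\ge\dim W-t$;*
2. *$a_i(\Delta)\le k_\Delta$, and $a_i(\Delta)=0$ if $i$ is alone in its $\Delta$-class;*
3. *$\sum_\Delta p_\Delta\,a_i(\Delta)\le2t$.*

*Proof.* We build a flag $\ker q_i=W_0\supsetneq W_1\supsetneq\dots\supsetneq W_h=0$. If $W_{b-1}\ne0$, Lemma 2.5 gives an index $j_b$ such that $q_{j_b}$ does not vanish identically on $W_{b-1}$ and $P_{j_b}VP_i\ne0$. Put
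$$W_b=W_{b-1}\cap\ker q_{j_b},\qquad\Gamma_b=\Delta_{ij_b}.$$

On $W_0$ the slope $\Gamma_b$ is a nonzero multiple of $q_{j_b}$. Its restriction to $W_{b-1}$ therefore descends to a *definite* form on $W_{b-1}/W_b$. The slopes $\Gamma_1,\dots,\Gamma_h$ are distinct, because $\Gamma_b$ vanishes on $W_b$ and the later ones do not. Set
$$a_i(\Gamma_b)=\dim(W_{b-1}/W_b),$$
and set $a_i(\Delta)=0$ for all other slopes.

*Part 1.* The sum equals $\dim W_0=\dim W-\operatorname{rank}(q_i)$.

*Part 2.* The indices $i$ and $j_b$ are distinct and share a $\Gamma_b$-class, which gives the second assertion. Since $P_{j_b}VP_i\ne0$, Lemma 2.4 provides a nonzero $\bar z\in\bar V_{\Gamma_b}$. Consider the linear map $w\mapsto\phi_w\bar z$ from $W_{b-1}$ to $\bar V_{\Gamma_b}$. If $\phi_w\bar z=0$, then $\Gamma_b(w)=0$ by (5), so $w\in W_b$. The map therefore has rank at least $a_i(\Gamma_b)$.

*Part 3.* For $j\in[\ell]$, let $q_j^{(b)}$ be the Schur complement of $q_j|_{W_{b-1}}$ on $W_{b-1}/W_b$. The ranks telescope, so
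$$\sum_b\operatorname{rank}\big(q_j^{(b)}\big)=\operatorname{rank}(q_j|_{W_0})\le t.\tag{9}$$

Let $j\ne j'$ share a $\Gamma_b$-class. As $\Gamma_b$ is constant on the cosets of $W_b$ in $W_{b-1}$,
$$q_j^{(b)}-q_{j'}^{(b)}=(\mu_j-\mu_{j'})\,\Gamma_b .$$
The right side is definite and both forms on the left are psd. So at least one of these two forms is positive definite.

Consequently $q_j^{(b)}$ has full rank $a_i(\Gamma_b)$ for all but at most one index in each $\Gamma_b$-class. This accounts for at least $p_{\Gamma_b}\ell/2$ indices. Averaging (9) over $j$ gives $\frac12\sum_bp_{\Gamma_b}a_i(\Gamma_b)\le t$. ∎

*Proof of Theorem 1.5.* Let $a(\Delta)=\frac1\ell\sum_ia_i(\Delta)$. Parts 1 and 3 of Lemma 2.6 remain valid for $a$, and part 2 gives $a(\Delta)\le p_\Delta k_\Delta$. By Cauchy–Schwarz and Lemma 2.4,
$$\dim W-t\ \le\ \sum_\Delta a(\Delta)\ \le\ \sum_\Delta\sqrt{k_\Delta}\,\sqrt{p_\Delta a(\Delta)}\ \le\ \sqrt{2kt}.$$
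With $s=t+1$, inequality (3) now gives $r\le k+s+\sqrt{2k(s-1)}$.

Choose $j$ with $\operatorname{rank}(q_j)=t$ and $\mu_j>0$. This is possible by Lemma 2.2 if $t>0$, and because $v\ne0$ if $t=0$. Take $x_1,\dots,x_t\in W$ orthonormal for $q_j$, and put $x_s=v/\sqrt{\mu_j}$. These matrices preserve $H=H_j$ and satisfy the required relations there. ∎

*Proof of Theorem 1.2.* By Lemma 2.1, Theorem 1.5 applies to the span of the $X_i$. It gives $r\le(\sqrt k+\sqrt s)^2$. Hence $d\ge\dim H\ge2^{\lfloor s/2\rfloor}\ge2^{\beta(r,k)}$. ∎

## 3 Correlation matrices with small irreducible factorizations

We need an irreducible space of small matrices whose dimension exceeds that of the span of its squares. The quaternions $\mathbb H$ supply one.

Let $\mathfrak s_m$ and $\mathfrak h_m$ be the spaces of skew-Hermitian and Hermitian $m\times m$ quaternionic matrices. Their dimensions are $m(2m+1)$ and $m(2m-1)$, and squaring maps the first into the second. Put
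$$\Sigma=\{x\in\mathfrak s_m:x^*x=I\},\qquad f_A(x)=\operatorname{Re}\operatorname{Tr}(Ax^*x)\quad(A\in\mathfrak h_m).$$
The following lemma is proved in the Appendix.

**Lemma 3.1.** *Let $m\ge2$.*

1. *The set $\Sigma$ spans $\mathfrak s_m$. The matrices $x^*x$, $x\in\mathfrak s_m$, generate the real algebra $\mathbb H^{m\times m}$.*
2. *The map $A\mapsto f_A$ is a linear bijection from $\mathfrak h_m$ onto the quadratic forms on $\mathfrak s_m$ that are constant on $\Sigma$. The constant is $\operatorname{Tr}A$.*
3. *If $f_A$ is psd and nonzero, its rank is at least $4m-1$.*

*Proof of Theorem 1.3.* Let $\theta:\mathbb H^{m\times m}\to\mathcal M_{2m}$ be the standard embedding of real $*$-algebras. Its image spans $\mathcal M_{2m}$ over $\mathbb C$. Let $\theta_a(x)$ act as $\theta(x)$ on the $a$-th factor of $(\mathbb C^{2m})^{\otimes N}$ and as the identity on the others.

With Brauer–Weyl matrices $\gamma_1,\dots,\gamma_N$, define
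$$X(x)=\sum_{a=1}^N\gamma_a\otimes\sqrt{-1}\,\theta_a(x_a)\in\mathcal H_d\qquad\text{for } x=(x_1,\dots,x_N)\in\mathfrak s_m^N .$$
The summands anticommute, so
$$X(x)^2=\sum_aI\otimes\theta_a(x_a^*x_a).\tag{10}$$
We identify $\mathfrak s_m^N$ with $\mathbb R^r$, using the Euclidean norm $\|x\|^2=\frac1d\operatorname{Tr}X(x)^2$. Let
$$\Omega=\Big\{(\tau_1x_1,\dots,\tau_Nx_N):\ x_a\in\Sigma,\ \tau_a\in\mathbb R,\ \sum_a\tau_a^2=1\Big\}.$$
This set spans $\mathbb R^r$. By (10), $X(u)^2=I$ for $u\in\Omega$.

Choose $u_1,\dots,u_n\in\Omega$ such that the $u_iu_i^{\mathsf T}$ span the same space as $\{uu^{\mathsf T}:u\in\Omega\}$. Then a quadratic form vanishes on the $u_i$ if and only if it vanishes on $\Omega$. Applying this to squares of linear forms shows that the $u_i$ span $\mathbb R^r$. Their Gram matrix $E$ is therefore a correlation matrix of rank $r$. It has the factorization $X_i=X(u_i)$, $K=d^{-1/2}I$.

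*Irreducibility.* By (10) and part 1 of Lemma 3.1, the complex algebra generated by the $X_i$ contains $I\otimes\theta_a(y)$ for all $a$ and all $y\in\mathbb H^{m\times m}$. It also contains $\gamma_a\otimes\theta_a(x)$ for $x\in\Sigma$, and hence $\gamma_a\otimes I$. So it equals $\mathcal M_d$.

*The face.* Let $f$ be a quadratic form that is constant on $\Omega$. Changing the signs of the $\tau_a$ shows that the bilinear terms of $f$ joining two different components vanish on $\Sigma\times\Sigma$. They therefore vanish identically. By part 2 of Lemma 3.1, the forms with constant value $c$ on $\Omega$ are exactly
$$f(x)=\sum_af_{A_a}(x_a),\qquad\operatorname{Tr}A_1=\dots=\operatorname{Tr}A_N=c .$$
Taking $c=0$ gives
$$k(E)=N\big(m(2m-1)-1\big)=N(m-1)(2m+1)=(1-1/m)\,r .$$

By (2), a point of $F(E)$ corresponds to a psd form $f$ with $f(u_i)=1$ for all $i$. Then $f-\|\cdot\|^2$ vanishes on $\Omega$, so $f$ has the above form with $c=1$. By part 3 of Lemma 3.1, its rank is at least $N(4m-1)$.

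*The size.* We have
$$\big(\sqrt r-\sqrt k\big)^2=\frac{N(2m+1)}{(\sqrt m+\sqrt{m-1})^2}>\frac N2,\qquad \log_2d\le N\Big(\frac32+\log_2m\Big)\le\frac52N\log_2m .$$
Since $m=r/(r-k)$, the stated estimate follows. ∎

## 4 Reducible factorizations and the cpsd-rank

*Proof of Theorem 1.4.* Given a factorization of size $d$, split $\mathbb C^d$ into an orthogonal sum of irreducible invariant subspaces for the $X_i$. On the $\alpha$-th summand, write the compression of $K^2$ as $\lambda_\alpha K_\alpha^2$, with $K_\alpha\succ0$ and $\operatorname{Tr}K_\alpha^2=1$.

The restrictions of the $X_i$, together with $K_\alpha$, form an irreducible factorization of a correlation matrix $E^\alpha$. Moreover $E=\sum_\alpha\lambda_\alpha E^\alpha$ is a convex combination with positive weights. Every $E^\alpha$ has $k(E^\alpha)\le k$, and at least one has rank at least $\rho$. Theorem 1.2 gives $d\ge2^{\beta(\rho,k)}$.

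For the upper bound, write $E$ as a convex combination of correlation matrices of rank at most $\rho$, with weights $\lambda_\alpha>0$. They lie in $F(E)$, so by Carathéodory's theorem $k+1$ of them suffice. Each is a Gram matrix of unit vectors in $\mathbb R^\rho$. The map $u\mapsto\sum_au_a\gamma_a$ factorizes it in size $2^{\lfloor\rho/2\rfloor}$, with scalar $K_\alpha$. Take the direct sum, with $K=\bigoplus_\alpha\sqrt{\lambda_\alpha}K_\alpha$.

In this factorization $K$ commutes with the $X_i$. If $\rho\ge2$, we also have $\operatorname{Tr}(K^2X_i)=0$. The psd matrices $K(I\pm X_i)/2$ then have Gram matrix $P_E$, which proves the upper bound on its cpsd-rank.

Conversely, let psd matrices $Q^i_\pm$ have Gram matrix $P_E$. The sums $Q^i_++Q^i_-$ are unit vectors with pairwise inner products one, so they all equal one matrix $K$. Restrict everything to the range of $K$.

Since $\operatorname{Tr}(Q^i_+Q^i_-)=0$, the ranges of $Q^i_+$ and $Q^i_-$ are now orthogonal complements. Let $X_i$ be $\pm I$ on the range of $Q^i_\pm$. Then $KX_i=Q^i_+-Q^i_-$, and so $\langle KX_i,KX_j\rangle=E_{ij}$. This is a matrix factorization of $E$, to which the lower bound applies. ∎

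## 5 Relation to Tsirelson's work

A *$C$-system* is a family of real vectors $a_i,b_j$ of norm at most one with $C_{ij}=\langle a_i,b_j\rangle$. Tsirelson showed that for extreme $C$ all these vectors are unit vectors and the two families have the same span (see [PV, §2.2]). His argument continues to work as long as the face dimension is smaller than the rank.

**Lemma 5.1.** *Suppose $k(C)<\operatorname{rank}(C)$. Then every $C$-system consists of unit vectors and satisfies $\operatorname{span}(a_i)=\operatorname{span}(b_j)$. Its Gram matrix $E$ has $k(E)\le k(C)$ and $\rho(E)\ge\rho(C)$.*

*Proof.* If $\|a_i\|<1$, we may add to $a_i$ any small vector in $\operatorname{span}(b_j)$. This places $C$ in the relative interior of a convex subset of $\mathrm{Cor}(n,n')$ of dimension $\dim\operatorname{span}(b_j)\ge\operatorname{rank}(C)$, a contradiction.

If $a_i\notin\operatorname{span}(b_j)$, projecting it onto that span gives a $C$-system with a vector of norm less than one. This has just been excluded. The same arguments apply to the $b_j$.

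Identify the common span with $\mathbb R^r$. By (2), taking the off-diagonal block sends the point of $F(E)$ given by $M$ to $(a_i^{\mathsf T}Mb_j)\in\mathrm{Cor}(n,n')$. This map is injective, since both families span $\mathbb R^r$. As $E$ lies in the relative interior of $F(E)$, we get $k(E)\le k(C)$.

Taking a block preserves convex combinations and does not increase rank, so $\rho(C)\le\rho(E)$. ∎

*Proof of Theorem 1.6.* We may assume $k(C)<\rho(C)$, as otherwise the bound is trivial.

A spectral decomposition of $\omega$ writes $C$ as a convex combination, with positive weights, of matrices $C^\alpha$ represented by rank-one states of the same local dimension. All have $k(C^\alpha)\le k(C)$, and at least one has $\rho(C^\alpha)\ge\rho(C)$. By monotonicity of $\beta$, we may therefore assume $\omega=\psi\psi^*$.

After local changes of basis, the Schmidt decomposition reads $\psi=\sum_{a\le d'}\kappa_ae_a\otimes e_a$, with $\kappa_a>0$ and $d'\le d$. Put $K=\operatorname{diag}(\kappa_a)$. Let $X_i$ and $Y_j$ be the leading $d'\times d'$ blocks of $M_i$ and $N_j^{\mathsf T}$. These are Hermitian contractions, and
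$$C_{ij}=\operatorname{Tr}(KX_iKY_j)=\langle KX_i,Y_jK\rangle .$$
Thus the matrices $KX_i$ and $Y_jK$ form a $C$-system. Lemma 5.1 applies, because $k(C)<\rho(C)\le\operatorname{rank}(C)$.

The vectors have norm one and $K\succ0$, so $X_i^2=Y_j^2=I$. The two spans agree, so Section 2.1 turns the system into a matrix factorization of its Gram matrix $E$, of size $d'$. By Theorem 1.4 and Lemma 5.1,
$$d\ge d'\ge2^{\beta(\rho(E),k(E))}\ge2^{\beta(\rho(C),k(C))}.\qquad∎$$

## Appendix A: Omitted proofs

### A.1 Proof of Lemma 3.1

We regard $\mathbb H^m$ as a right vector space and fix an imaginary unit quaternion $\mathbf i$. By the quaternionic spectral theorem [Zh], every $x\in\mathfrak s_m$ can be written as
$$x=\sum_{a=1}^me_a\alpha_ae_a^*,\tag{11}$$
with an orthonormal basis $e_1,\dots,e_m$ and imaginary quaternions $\alpha_a$. Then $x^*x=\sum_a|\alpha_a|^2e_ae_a^*$. In particular, $x\in\Sigma$ exactly when all $|\alpha_a|=1$.

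*Part 1.* Changing the sign of one $\alpha_a$ shows that each summand in (11) lies in the span of $\Sigma$.

The matrices $x^*x$ include all rank-one projections, so they span $\mathfrak h_m$. For matrix units $\epsilon_{ab}$ with $a\ne b$, and $\alpha\in\mathbb H$, we have $\epsilon_{aa}(\alpha\epsilon_{ab}+\bar\alpha\epsilon_{ba})=\alpha\epsilon_{ab}$. These products generate $\mathbb H^{m\times m}$, as $m\ge2$.

*Part 2.* Clearly $f_A=\operatorname{Tr}A$ on $\Sigma$. For a unit vector $e$,
$$f_A(e\mathbf ie^*)=e^*Ae,\tag{12}$$
so $A\mapsto f_A$ is injective.

Conversely, let $f$ be a quadratic form with constant value $c$ on $\Sigma$. For a fixed basis in (11), $f$ is a quadratic form in $(\alpha_1,\dots,\alpha_m)$ that is constant on a product of unit spheres. Sign changes eliminate the mixed terms, and each remaining term is constant on its sphere. Therefore
$$f(x)=\sum_ag(e_a)|\alpha_a|^2,\qquad\text{where } g(e)=f(e\mathbf ie^*).\tag{13}$$
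It follows that $g(e\alpha)=g(e)$ for unit quaternions $\alpha$, and that $\sum_ag(e_a)=c$ for every orthonormal basis. So $g$ is a frame function in the sense of Gleason [Gl]. We check directly that it is quadratic on the unit sphere $S^{4m-1}$.

Let $e,e'$ be unit vectors with $e^*e'=0$, and put $h(\tau)=g(e\cos\tau+e'\sin\tau)$. This is a quartic form in $(\cos\tau,\sin\tau)$, so it involves only the frequencies $0$, $2$ and $4$. The sum $h(\tau)+h(\tau+\pi/2)$ is constant, which excludes frequency $4$. Hence
$$h''(0)=2\big(g(e')-g(e)\big).$$

Extend $e=e_1$ to an orthonormal basis. The tangent space of $S^{4m-1}$ at $e$ has a real orthonormal basis consisting of three vectors in $e\mathbb H$ and four in each $e_a\mathbb H$, $a\ge2$. Along the great circles in the first three directions, $g$ is constant. The spherical Laplacian of $g$ at $e$ thus equals
$$8\sum_{a\ge2}\big(g(e_a)-g(e)\big)=-8m\Big(g(e)-\frac cm\Big).$$
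The eigenspace for $-8m$ on $S^{4m-1}$ consists of the spherical harmonics of degree two. So $g$ is the restriction of a real quadratic form on $\mathbb H^m$.

The symmetric operator of this form commutes with right multiplication by unit quaternions. It is therefore given by a matrix $A\in\mathfrak h_m$, and $g(e)=e^*Ae$. By (13), $f=f_A$.

*Part 3.* If $f_A$ is psd and nonzero, (12) shows that $A$ is psd and nonzero. Then $A\succeq\lambda ee^*$ for some $\lambda>0$ and some unit vector $e$, so $f_A(x)\ge\lambda\|xe\|^2$.

In an orthonormal basis starting with $e$, the vector $xe$ is the first column of $x$. Its first entry is an arbitrary imaginary quaternion, and its other entries are arbitrary quaternions. Thus $x\mapsto xe$ has rank $4m-1$, and $f_A$ has at least this rank. ∎
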